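\documentclass[amsmath,amssymb,prl]{revtex4}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cR}{{\cal R}}
\newcommand{\Nb}{\overline{\cal N}}
\newcommand{\kv}{{\bf k}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Birth and Death of Metastable States in the Cavity Method}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The cavity method follows the metastable states of a spin glass while spins are added to it. When
the supersymmetry is broken this cannot be done for all states, and we ask for how many it can. We
answer for the zero-field Sherrington-Kirkpatrick model with GOE couplings, at every temperature
below the critical one, in the annealed ensemble of the TAP minima that obey Plefka's condition. We
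prove that for large $N$ each state carries an exponentially distributed reserve, that new spins
change the reserve by explicit independent amounts, and that the state is present precisely when the
reserve is positive. Otherwise no TAP solution is left within a distance of order $\sqrt N$. Hence
a fraction strictly between zero and one of the states survives one spin, the lifetime is of order
one with an explicit law, and dead states come back with positive probability. At low temperature
the survival probability is $\exp[-(0.1265\ldots+o(1))\beta]$. The formulas depend on a maximizer of
the Bray-Moore complexity. We prove that every maximizer breaks the supersymmetry and obeys
Plefka's condition strictly; we do not prove, or assume, that it is unique.
\end{abstract}

\maketitle

There are two ways in which a large population can look the same from one day to the next. Its
members may persist, or they may be replaced by others with the same statistics. A census cannot
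tell the two apart. To do so one has to mark an individual and follow it.

The cavity method \cite{mpv} was built on the first possibility. Its population is the set of local
minima of the TAP free energy \cite{tap}, its clock is the number $N$ of spins, and it assumes that
each minimum is only slightly displaced by a new spin. For the most numerous states of the
Sherrington-Kirkpatrick (SK) model \cite{sk}, counted by Bray and Moore \cite{bm}, this is doubtful.
Their distribution breaks a supersymmetry, and they were found to have a soft mode that leads to a
nearby saddle \cite{abm,num,pr}. Cavagna, Giardina and Parisi \cite{cgp} argued that the one-to-one
correspondence between the states of sizes $N$ and $N+1$ must then fail. They avoided it by writing
a recursion for the density of states in a field, which is a census. Here we mark a state and ask
what happens to it. One spin might destroy almost no states, or almost all of them. We show that it
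destroys a finite fraction, we compute this fraction, and we find the law of the entire life of a
state.

The closest earlier work is that of Rizzo \cite{rizzo}. He removed the marginality by a bias on the
self-overlap, so that solutions can be continued, and recovered the Bray-Moore distribution by
reweighting with a shift of the self-overlap that depends on two Gaussian fields. The relation of
the order parameters to the soft mode was developed in \cite{mlc}. Our increment $\eta$ below is the
unbiased counterpart of Rizzo's shift. The device of freezing the Onsager coefficient, and the form
of the soft mode, are taken from \cite{abm}; see also \cite{am}. These works are not rigorous. On the
rigorous side there are an upper bound on the expected number of solutions \cite{fmm}, asymptotics
for the Bray-Moore determinant \cite{bcg}, and a theory of the supersymmetric count
\cite{boursier}, all at a fixed size. From \cite{cfm} we borrow the use of the Sudakov-Fernique
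inequality inside a Kac-Rice integral. We know of no earlier calculation, rigorous or not, of the
survival probability or of the lifetime.

Let $G_{ij}=G_{ji}$, $i,j\geq1$, be centered Gaussians of variance $1+\delta_{ij}$, independent up
to symmetry. The system of size $N$ has the GOE couplings $J=(G_{ij})_{i,j\le N}/\sqrt N$, diagonal
included, and the free energy
\beq
F_N(m)=-\frac\beta2\, m\cdot Jm-\frac{N\beta^2}{4}(1-q)^2+\sum_i\int_0^{m_i}\tanh^{-1}y\,dy\ ,
\qquad q=\frac{|m|^2}{N}\ .
\eeq
We always write $m=\tanh x$ and $s=1-m^2$. Products of vectors without a dot are componentwise, and
a vector used as a matrix is diagonal. For a law $\mu$ of $x$ with finite second moment, let
$\av{\cdot}$ be its average, $q=\av{m^2}$, and $[\,\cdot\,]=\av{\cdot}/q$. We set
\beq
\begin{gathered}
\sigma^2=\beta^2q\ ,\qquad b=\beta^2(1-q)\ ,\qquad \Gamma=1-\beta^2\av{s^2}\ ,\qquad
\rho=[xm]\ ,\qquad \tau=[x^2]\ ,\\
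\Delta=\frac{\rho-b}{2}\ ,\qquad K=\tau-\beta^2-2\Delta\rho+2\sigma^2\Delta\ ,\qquad
\lambda=\frac{K+\Delta^2}{2\sigma^2}\ .
\end{gathered}
\eeq
Here $\Delta$ and $\lambda$ are the parameters of \cite{bm,cgp}, and the supersymmetric solution has
$\Delta=\lambda=0$. For a vector $x$ these symbols refer to its empirical law $\mu_x$. Distances
between laws are quadratic Wasserstein distances.

The TAP equations are $x+bm=\beta Jm$. A {\it state} is a solution with a positive definite Hessian
that obeys Plefka's condition $\Gamma\ge0$ \cite{plefka}. Let $\Nb_N$ be the expected number of
states. As in \cite{cgp} we use the annealed ensemble: the probability $\Prob_N$ of a property of
$(G,m)$ is the expected number of states that have it, divided by $\Nb_N$. With $\gamma_\sigma$ the
centered Gaussian density of variance $\sigma^2$, the Bray-Moore functional is
\beq
S(\mu)=\frac{\Delta^2}{\beta^2}-\KL(\mu\|\gamma_\sigma)={\rm Ent}(\mu)+\Psi(\mu)\ ,\qquad
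\Psi=-\frac12\ln(2\pi\sigma^2)-\frac{\tau}{2\beta^2}+\frac{\Delta^2}{\beta^2}\ ,
\eeq
where Ent is the differential entropy. Let $\Sigma$ be the supremum of $S$ on $\{\Gamma\ge0\}$, and
$\cB$ the set of maximizers. To $\mu\in\cB$ we attach a centered Gaussian pair $(h,\zeta)$ and an
increment $\eta$,
\beq
\E h^2=\beta^2q\ ,\quad \E h\zeta=\Delta\ ,\quad \E\zeta^2=2\lambda\ ,\qquad
\eta=\zeta\tanh h-a\ ,\qquad a=\lambda q+\Delta(1-q)+\frac{\Delta^2}{2\beta^2}\ .
\label{eta}
\eeq
Let $(h_l,\eta_l)$ be independent copies of $(h,\eta)$, let $\Xi_j=\eta_1+\dots+\eta_j$, and let $Y$
be an independent exponential variable of mean one.

Finally, given $\epsilon_0>0$ and a state $m$ of size $N$, consider the stationary points of
$F_{N+j}$ whose first $N$ coordinates lie within Euclidean distance $\epsilon_0\sqrt N$ of $m$. We
say that $m$ is {\it absent} at size $N+j$ if there are none, and {\it present} if there are exactly
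two, a state and a saddle of index one.

\medskip
\noindent{\bf Theorem.} {\it Let $\beta>1$.

(a) $\Sigma>0$, and $\cB$ is nonempty and compact. Every $\mu\in\cB$ has $\Gamma,\Delta,K>0$ and
the density
\beq
p(x)=e^{-\Sigma}\,\gamma_\sigma(x)\,\E[e^\eta\,|\,h=x]\ \propto\
\exp\left\{-\frac{(x-\Delta m)^2}{2\beta^2q}+\lambda m^2\right\}\ .
\label{p}
\eeq
Moreover $\E\eta\le-\Delta^2/\beta^2$.

(b) There is $\epsilon_0>0$, depending only on $\beta$, such that the following holds under
$\Prob_N$ as $N\to\infty$. The distance from $\mu_x$ to $\cB$ tends to zero in probability. For each
fixed $j\ge0$, with probability tending to one, $m$ is either present or absent at size $N+j$. If it
is present, the distances of the two points from $m$ are tight, and their new magnetizations are
$\tanh h_l^N+o(1)$, where $h_l^N=\beta\sum_{i\le N}G_{i,N+l}\,m_i/\sqrt N$. Along any subsequence on
which $\mu_x$ converges in law to a possibly random $\mu\in\cB$,
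\beq
\Big(h^N_j,\ {\bf 1}\{m\hbox{ is present at size }N+j\}\Big)_{j\ge1}\ \Longrightarrow\
\Big(h_j,\ {\bf 1}\{Y+\Xi_j>0\}\Big)_{j\ge1}\ ,
\label{main}
\eeq
jointly with $\mu_x$ and in the sense of finite-dimensional distributions. The right side is built
from $\mu$ by (\ref{eta}).

(c) $\Nb_{N+1}/\Nb_N\to e^\Sigma=\E e^\eta$.}
\medskip

If $\cB$ is a single point no subsequence is needed. Otherwise the consequences of (\ref{main})
are to be read conditionally on $\mu$. The first of them is the answer to our question: the fraction
of states that survive one spin is $\E\min(1,e^\eta)$. We return to the others after the proof,
which goes as follows. We study $\cB$, then the landscape around a typical state. We then find that
the existence of the state is decided by the height of a parabola, which each new spin moves up or
down. Last, we find the law of this height by counting level crossings.

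We begin with (a). If $y=x-\alpha m$ is increasing on the support of $\mu$, a change of variables in
the entropy gives
\beq
S=\frac{(\Delta-\alpha)^2}{\beta^2}-\frac{\alpha^2\Gamma}{2\beta^2}+\av{\ell(\alpha s)}
-\KL(\hbox{law of }y\,\|\,\gamma_\sigma)\ ,\qquad \ell(u)=-\ln(1-u)-u-\frac{u^2}2\ ,
\label{change}
\eeq
and $\ell(u)$ has the sign of $u$. Taking $\alpha=\Delta$ shows that $S\le0$ whenever $\Gamma\ge0$
and $\Delta\le0$.

The same formula gives $\Sigma>0$. For $\sigma>0$ and $\alpha\ge0$, let $y$ have the law
$\gamma_\sigma$, and let $x$ be the root of $x-\alpha\tanh x=y$ that has the sign of $y$. The
quantity $\av{m^2}-\sigma^2\av{s^2}$ is continuous and strictly increasing in $\alpha$. It is
negative at $\alpha=0$, by the Gaussian Poincar\'e inequality, and tends to one as
$\alpha\to\infty$. So it vanishes at a unique $\alpha(\sigma)>0$, continuous in $\sigma$. Put
$\beta^2=1/\av{s^2}=\sigma^2/q$. Then $\Gamma=0$, and (\ref{change}) gives $S>0$. As $\sigma\to0$ we
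have $q\le\sigma^2\to0$, hence $\beta\to1$, while $\beta\ge\sigma$ always. Thus every $\beta>1$ is
reached.

Plefka's condition forces $q\ge1-1/\beta$. Since $\rho^2\le\tau$, we have
$\Psi\le C-\tau/(4\beta^2)$, so maximizing sequences have bounded second moments. On such a set
$q$, $\Delta$ and $\Gamma$ are weakly continuous, and
\beq
S=-\KL(\mu\|\gamma_\beta)-\frac12\ln q+\frac{\Delta^2}{\beta^2}-\frac{1-q}{2\sigma^2}\av{x^2}\ .
\label{usc}
\eeq
A weak limit of a maximizing sequence is therefore a maximizer, and the last term shows that no
second moment is lost in the limit. Hence $\cB$ is nonempty and compact, and $\Delta>0$ on it.

Let $\mu\in\cB$. The differential of $\Psi$ at $\mu$ is integration against $-V$, where
$V=(x^2-2\Delta xm-Km^2)/(2\sigma^2)$. Since the entropy is concave, $\mu$ maximizes
${\rm Ent}-\av V$, with $V$ fixed, under the linear constraint $\Gamma\ge0$. Its density is thus
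proportional to $\exp(-V-\nu s^2/4\sigma^2)$, with a multiplier $\nu\ge0$ that vanishes if
$\Gamma>0$. Put
\beq
w=\Delta x+Km\ ,\qquad f=sw-\Delta m\ ,\qquad\hbox{so that}\qquad
\sigma^2V'=x-2\Delta m-f\ ,\qquad f'=Ks^2-2msw\ .
\eeq
Integration by parts gives $\beta^2\av{\phi'}=[\phi\,(x-2\Delta m-f-\nu ms^2)]$. With $\phi=m,x,f$
in turn,
\beq
\begin{gathered}
{}[mf]=-\nu[m^2s^2]\ ,\qquad [xf]=K-2\sigma^2\Delta-\nu[xms^2]\ ,\\
K\Gamma=[f^2]+\nu\big[ms^2\{(1+\Delta s)x+(Ks+2\sigma^2-3\Delta)m\}\big]\ .
\end{gathered}
\label{stein}
\eeq
Note that $[f^2]>0$, because $f\to-\Delta$ as $x\to\infty$.

Suppose that $\Gamma=0$, so that $b\ge\beta^2\av{s^2}=1$. The expression in braces, divided by $m$,
is at least $1+2\sigma^2-3\Delta+(\Delta+K)s$. We claim that this is positive at $s=0$ and at
$s=1$. A Gaussian has the largest entropy at a given second moment, so
$\KL(\mu\|\gamma_\sigma)\ge\frac12(\sqrt\tau/\beta-1)^2$. As $S>0$, we get
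$2\Delta+b-\beta\le\sqrt\tau-\beta<\sqrt2\Delta$, whence $\Delta<2(\beta-b)$. The value at $s=0$
then exceeds $2\beta^2-6\beta+5>0$. Next, $\tau\ge\rho^2$ gives $K\ge b^2-\beta^2+2\beta^2\Delta$,
so the value at $s=1$ is at least $(1-b)^2+\beta^2+2(\beta^2-1)\Delta>0$. The last equation in
(\ref{stein}) now has zero on the left and a positive number on the right. Therefore $\Gamma>0$,
$\nu=0$, and
\beq
[mf]=0\ ,\qquad [xf]=K-2\sigma^2\Delta\ ,\qquad [f^2]=K\Gamma\ .
\label{ids}
\eeq
In particular $K>0$, and (\ref{eta}) is a nondegenerate covariance. Directly from the definitions,
$\Psi+\av V=-\frac12\ln(2\pi\sigma^2)-a$, and
$\E[e^{\zeta\tanh h}|h=x]=\exp\{(2\Delta xm+Km^2)/2\sigma^2\}$. Since
${\rm Ent}(\mu)=\av V+\ln\int e^{-V}$, this proves (\ref{p}), and also that
\beq
\Psi+\av V-V(x)=\Sigma+\ln p(x)\ .
\label{lin}
\eeq

For the drift, write $\bar s=\E(1-\tanh^2h)=1-q+qy$, with $y<1$. Gaussian integration by parts and
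Cauchy-Schwarz give $\sigma^2\bar s^2\le1-\bar s$, that is, $\beta^2\bar s^2\le1-y$. But
$\bar s=(1-q)(1-y)+y$, so $\bar s^2\ge4(1-q)(1-y)y$, and therefore $y\le1/(4b)$. On the other hand
$|x|\le|\sinh x|$ gives $msx\le m^2(1+s)/2$, and $[sm^2]\le1-q$ by Jensen's inequality. The identity
$[mf]=0$, which reads $K[sm^2]=\Delta(1-[msx])$, then gives $K/(2\beta^2)\ge\Delta q/(4b)$. Hence
$\E\eta=\Delta qy-K/(2\beta^2)-\Delta^2/\beta^2\le-\Delta^2/\beta^2$, and (a) is proved.

We need two more facts about $\cB$. The first is that
\beq
\kappa\equiv\frac{q\,([msw^3]-3\sigma^2\Delta^3)}{2\sigma^6\Delta^3}>0\ .
\label{kappa}
\eeq
To see it, transport $\mu$ by $x\mapsto x+\epsilon w(x)$, which is allowed since $\Gamma>0$. The
second derivative of $S$ is $-\av{w'^2}-\av{V''w^2}+\ddot\Psi$. Here dots denote derivatives along
the straight line in the variables $(q,\av{xm},\av{x^2})$ that is tangent to the motion. By
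(\ref{ids}),
\[
\dot q=2\Delta q\ ,\quad \dot\rho=2K-2\sigma^2\Delta\ ,\quad \dot\tau=2K\rho\ ,\quad
\dot\Delta=K\ ,\quad \ddot\tau=-4\Delta\dot\tau\ ,\quad \ddot\Delta=-2\Delta\dot\rho\ ,
\]
and also $[sw^2]=\Delta(2K+\Delta\rho-2\sigma^2\Delta)$ and $[s^2w^2]=\Delta^2+K\Gamma$. With
$Q=\beta^2\Delta^2+2\Delta Kb+K^2$ we find
\[
\beta^2\av{w'^2}=Q-K^2\Gamma\ ,\qquad
\beta^2\av{V''w^2}=Q-K^2\Gamma+2\sigma^2\Delta^3+2[msw^3]\ ,\qquad
\beta^2\ddot\Psi=2Q+8\sigma^2\Delta^3\ .
\]
Maximality gives $[msw^3]-3\sigma^2\Delta^3\ge K^2\Gamma>0$, as claimed.

The second fact is a Laplace principle. For every $\epsilon>0$, on the set $\Gamma\ge0$,
\beq
\int_{{\rm dist}(\mu_x,\cB)<\epsilon}e^{N\Psi(\mu_x)}dx=e^{N\Sigma+o(N)}\ ,\qquad
\int_{{\rm dist}(\mu_x,\cB)\ge\epsilon}e^{N\Psi(\mu_x)+O(\sqrt\tau)}dx\le e^{N(\Sigma-c_\epsilon)}\ ,
\label{laplace}
\eeq
with $c_\epsilon>0$. The lower bound follows by sampling the $x_i$ independently from $\mu\in\cB$.
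For the upper bounds, large $\tau$ is excluded by $\Psi\le C-\tau/(4\beta^2)$. The pairs $(\mu,u)$
with $\av{x^2}\le u\le u_0$ form a compact set, with the weak topology on $\mu$. By Sanov's theorem
\cite{dz} and (\ref{usc}), the $x$ with $(\mu_x,|x|^2/N)$ near $(\mu,u)$ contribute an exponent at
most slightly above $S(\mu)-(1-q)(u-\av{x^2})/(2\sigma^2)$. This equals $\Sigma$ only if
$\mu\in\cB$ and $u=\av{x^2}$, and a finite covering concludes.

We now turn to random matrices. Fix a real $d$ and put $b_d=b+\beta^2d/N$. Let $W$ be a copy of $J$,
let $x$ be deterministic with $\Gamma\ge\Gamma_0>0$, and set $B=1/s+b_d-\beta W$ and $Z=B^{-1}$.
Constants $c,C>0$ depend only on $\beta$ and $\Gamma_0$, and $N$ is large. Limits and error terms
are understood in probability, and $\xi$ is a standard Gaussian. We first show that, with
probability at least $1-e^{-cN}$,
\beq
1/s'+b_d-\beta W\ge c\qquad\hbox{for all } s'\in(0,1]^N \hbox{ with } |s'-s|\le c\sqrt N\ .
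\label{gap}
\eeq
Compare $u\cdot Wu$ with $2\xi\cdot u/\sqrt N$ on the unit sphere by the Sudakov-Fernique inequality
\cite{at}. For fixed $s'$ and $0<\alpha<1$, the expected lowest eigenvalue is then at least
$b_d+\alpha-\beta^2\av{s'/(1-\alpha s')}$. For $s'=s$ and $\alpha=\Gamma_0/2$ this is at least
$\Gamma_0^2/4+O(1/N)$. If $\epsilon$ is small, it stays above $\Gamma_0^2/8$ for the vectors that
equal $1$ on some $\lfloor\epsilon N\rfloor$ sites and $\min(1,s_i+\epsilon)$ elsewhere. Gaussian
concentration beats the number of these vectors, and every $s'$ within $\epsilon^{3/2}\sqrt N$ of
$s$ is dominated by one of them. This proves (\ref{gap}). It follows that $Z$ and
$s^{-1}Z=1-(b_d-\beta W)Z$ are bounded.

Let $Z^{(i)}$ be the inverse of the minor without site $i$, padded with zeros, and $W_i$ the $i$-th
column of $W$. The $i$-th column of $Z$ is $Z_{ii}({\bf 1}_i+\beta Z^{(i)}W_i)$, where ${\bf 1}_i$
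is the unit vector. The Schur formula and the concentration of Gaussian quadratic forms give,
uniformly in $i$,
\[
1/Z_{ii}=1/s_i+b_*+o(1)\ ,\qquad (Z^2)_{ii}=Z_{ii}^2\big(1+\beta^2\tr Z^2/N+o(1)\big)\ ,\qquad
b_*=b-\beta^2\tr Z/N\ .
\]
Averaging the second relation gives $\beta^2\av{Z_{ii}^2}\le1+o(1)$. The first says that
$s_i-Z_{ii}=s_iZ_{ii}(b_*+o(1))$, whose average is $b_*(1-\beta^2\av{s_iZ_{ii}})=o(1)$. By
Cauchy-Schwarz the bracket is at least $1-\sqrt{1-\Gamma}-o(1)$. So $b_*\to0$, and uniformly in $i$
\beq
Z_{ii}/s_i=1+o(1)\ ,\qquad (Z^2)_{ii}/s_i^2=1/\Gamma+o(1)\ .
\label{local}
\eeq

Suppose also that $\mu_x\to\mu$. For a bounded continuous $\phi(x)$ let $u=Z(\phi/s)$ and
$z=(\beta W-b_d)u$, so that $u=\phi+sz$. We claim that
\beq
\frac1N\sum_i\delta_{(x_i,z_i)}\to\mu\otimes N\big(0,\beta^2\av{\phi^2}/\Gamma\big)\ ,\qquad
\frac1N\sum_iz_i^8\ \hbox{ is tight}\ .
\label{emp}
\eeq
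Indeed, with $u^{(i)}=Z^{(i)}(\phi/s)$ we have $u=u^{(i)}+u_i({\bf 1}_i+\beta Z^{(i)}W_i)$. As
$b_*\to0$, this gives $z_i=(1+o(1))\beta W_i\cdot u^{(i)}+o(1)$ uniformly in $i$. Since $u^{(i)}$ is
independent of $W_i$ and $|u^{(i)}|\le C\sqrt N$, the moment bound follows. Removing a second site
$i'$ changes $u^{(i)}$ by a vector of tight norm that is independent of $W_i$. So, given the minor
without both sites, $z_i$ and $z_{i'}$ are asymptotically independent centered Gaussians of variance
$\beta^2U$, where $U=|u|^2/N+o(1)$. A second moment computation gives (\ref{emp}) with this
variance. Finally $u=\phi+sz$ gives $U=\av{\phi^2}+(1-\Gamma)U+o(1)$, which determines $U$.

We also need determinants. Expanding over matchings gives, for $d=0$,
$\E\det(sB)=\E\prod_k(1+s_kb+is_k\beta\xi/\sqrt N)$. We shift $\xi$ by $i\sqrt Nb/\beta$ and use
dominated convergence, with dominating function $e^{(1-\Gamma)\xi^2/2}$. The result is
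\beq
\E\det(sB)=e^{Nb^2/2\beta^2}\,\E\Big\{e^{-i\sqrt Nb\xi/\beta}\prod_k\Big(1+\frac{i\beta s_k\xi}{\sqrt N}\Big)\Big\}
=e^{Nb^2/2\beta^2}\big(\Gamma^{-1/2}+o(1)\big)\ .
\label{det}
\eeq
Let $\hat B=s^{1/2}Bs^{1/2}$ and $\Lambda_\epsilon=\tr\ln\max(|\hat B|,\epsilon)$. This is a
$C/\epsilon$-Lipschitz function of the underlying standard Gaussians, so it is subgaussian uniformly
in $N$. Changing $d$ changes it by $O(1)$. Always $|\det\hat B|\le e^{\Lambda_\epsilon}$. Since
$\hat B^{-1}$ is similar to $s^{-1}Z$, for small $\epsilon$ we have
$\det\hat B=e^{\Lambda_\epsilon}$ off an exponentially unlikely event. Hence
$\E\Lambda_\epsilon=Nb^2/2\beta^2+O(1)$.

If only $\Gamma\ge0$ is known, let $\hat B'$ be built from $(1-\epsilon)s$ and $(1-\epsilon)b$, for
which $\Gamma\ge\epsilon$. With high probability $\|\hat B-\hat B'\|\le C\epsilon$, so that
$\Lambda_\epsilon\le\ln\det\hat B'+C\epsilon\,\tr\hat B'^{-1}$, with $C$ depending only on $\beta$.
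By (\ref{local}) the trace is $N+o(N)$. Thus, uniformly on $\Gamma\ge0$,
\beq
\E\Lambda_\epsilon\le Nb^2/2\beta^2+C\epsilon N\ .
\label{upper}
\eeq

We can now count solutions. A {\it solution of level $d$} is a solution of $x+b_dm=\beta Jm$ with
$\Gamma\ge0$. These are stationary points of $F_N+\beta^2dq/2$, and level zero is the TAP problem.
Let $\cT_d(\phi)$ be the expectation of the sum of $\phi(J,x)$ over them. Write
\beq
M=1/s+b_d-\beta J\ ,\qquad v=M^{-1}m\ ,\qquad A=\frac{N/\beta^2-2m\cdot v}{\sqrt N}\ .
\eeq
The Hessian is $H=M-2\beta^2mm^T/N$, and $\det H=\beta^2N^{-1/2}A\det M$. The vector $\beta Jm$ is
Gaussian with covariance $\beta^2(q+mm^T/N)$. Evaluating its density at $g=x+b_dm$, the Kac-Rice
formula \cite{aw} reads
\beq
\cT_d(\phi)=\int_{\Gamma\ge0}\frac{dx}{\sqrt2}\;
e^{N\Psi-Nb^2/2\beta^2-(\Delta+b)d+O(1/N)}\ \E\big\{|\det(sH)|\,\phi\big\}\ .
\label{kr}
\eeq
On the right $J$ is conditioned on $\beta Jm=g$. With $\Pi$ the projector on $m^\perp$, this means
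\[
\beta J=\beta\,\Pi W\Pi+\frac{gm^T+mg^T}{|m|^2}-\frac{g\cdot m}{|m|^4}\,mm^T\ .
\]
Thus $\Pi M\Pi=\Pi B\Pi$ and $Mm=m/s-x$, and both $M$ and $H$ differ from $B$ by rank at most two.
By interlacing,
\beq
|\det(sH)|+|\det(sM)|\le C_\epsilon(1+\tau+\|W\|)^4e^{\Lambda_\epsilon}\ .
\label{inter}
\eeq

Take any sequence of vectors $x$ with $\mu_x\to\mu\in\cB$, and use this conditional law of $J$. By
compactness of $\cB$, constants now depend only on $\beta$. We can solve for $v$ explicitly. Let
$u=Z(\phi/s)$ with $\phi=\Delta(sx-m)+K_Nsm$, where $K_N$ is chosen so that $u\cdot m=0$. Apply
(\ref{emp}) to the two terms of $\phi$. The identity $[mf]=0$ shows that $K_N\to K$, so (\ref{emp})
holds with $\phi=f$, and the variance of $z$ is $\sigma^2K$ by (\ref{ids}). Since
$\Pi Mu=\Pi Bu=-\Delta\Pi Mm$, we have $M(\Delta m+u)=\theta m$ for a scalar $\theta$. The scalar
product with $m$ gives $\theta\to[mw]-[xsw]=2\sigma^2\Delta$. Therefore
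\beq
v=s\tilde v\ ,\qquad \tilde v=\frac{\Delta x+K_Nm+z}{\theta}\ .
\label{v}
\eeq
From (\ref{emp}) and (\ref{ids}) we read off
\beq
\frac{m\cdot v}N\to\frac1{2\beta^2}\ ,\quad
\frac{|v|^2}N\to\frac{\lambda}{2\beta^2\Delta^2}\ ,\quad
q+\frac{v\cdot g}N\to\frac a\Delta\ ,\quad
\frac{4\sum_im_is_i\tilde v_i^3-6|v|^2}N\to\kappa\ .
\label{limits}
\eeq
The first limit is the marginality found in \cite{abm,pr}.

Next, for small enough $\epsilon_2>0$, with high probability
\beq
1/s'+b_d-\beta J\ge c\qquad\hbox{on the set}\quad {\cal O}=\{m'\in(-1,1)^N:\ |m'-m|\le\epsilon_2\sqrt N\}\ .
\label{convex}
\eeq
To see this, replace $s'$ by $\max(s,s')$, which lowers the matrix, and call the result $M'$. On
$m^\perp$ it is at least $c$, by (\ref{gap}). Also $M'v=m-(1-s/s')\tilde v$. The $\tilde v_i^2$ are
uniformly integrable, the $1/s_i$ are tight, and $0\le1-s/s'\le\min(1,|s'-s|/s)$. So the last
vector has norm at most $\epsilon'\sqrt N$, where $\epsilon'\to0$ as $\epsilon_2\to0$. For
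$y\perp m$ and real $\alpha$, the quadratic form of $M'$ at $\alpha v+y$ is then at least
$\alpha^2(m\cdot v-C\epsilon'N)-2\epsilon'\sqrt N|\alpha||y|+c|y|^2$. By (\ref{limits}) this proves
(\ref{convex}). Gaussian concentration upgrades the single bound $M\ge c$ to probability
$1-e^{-cN}$.

To pass from the conditional law to (\ref{kr}) we must control the weight $|A|$. The set of $W$ with
$M\ge c$ is convex, and on it $A$ is a $C$-Lipschitz function of the underlying standard Gaussians.
So on this set $A-\bar A$ is subgaussian, for a number $\bar A$ depending on $x$. Now let $e$ be the
unit vector along $\Pi f$, and vary only the coefficient $y=e\cdot We$ of $ee^T$ in $W$. It is an
independent Gaussian of variance $2/N$. On the interval where $M>0$ we have
$dA/dy=-2\beta(e\cdot v)^2/\sqrt N\le0$, and $e\cdot v/\sqrt N\to\av{f^2}^{1/2}/(2\sigma^2\Delta)>0$.
It follows that
\beq
\Prob(|A|\le\epsilon)\le C\epsilon+o(1)\ .
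\label{anti}
\eeq
Since $M$ and $B$ agree on $m^\perp$,
\beq
\frac{\det M}{\det B}=\frac{m\cdot Zm}{m\cdot v}\to2\beta^2\av{sm^2}\ .
\label{ratio}
\eeq
Together with (\ref{inter}), these facts show that $|\det(sH)|$, divided by
$e^{Nb^2/2\beta^2}N^{-1/2}(1+|\bar A|)$, is bounded in $L^2$ and has a mean bounded away from zero.

This has three consequences. First, by (\ref{laplace}), (\ref{upper}) and (\ref{inter}), the measure
$\cT_d$ has mass $e^{N\Sigma+o(N)}$, and after normalization it concentrates on $\mu_x$ near $\cB$.
Second, whatever holds with high conditional probability along all our sequences holds with high
probability under the normalized $\cT_d$; and the event $|A|\le\epsilon$ has a probability that
vanishes with $\epsilon$ as $N\to\infty$. Third, we can compare levels. At fixed $x$ and $W$,
passing from level $0$ to level $d$ adds $\beta^2d\,\Pi/N$ to $M$. This multiplies $\det M$ by
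$e^{bd}+o(1)$, by (\ref{local}), and changes $A$ by $O(N^{-1/2})$, which is negligible by
(\ref{anti}). So for bounded uniformly continuous functions $\phi$ of $\mu_x$,
\beq
\cT_d(\phi)=\cT_0(\phi\,e^{-\Delta d})+o(\cT_0(1))\ .
\label{shift}
\eeq

We come to the cavity step. Start from a typical solution $m$ of level $d$, and add $j\ge0$ spins
with magnetizations $n\in[-1,1]^j$. Their couplings $J_l=(G_{i,N+l})_{i\le N}/\sqrt N$ are
independent of $(J,m)$. Put $\beta_j=\beta\sqrt{N/(N+j)}$. We treat the Onsager coefficient of the
enlarged system as a free parameter $b'=b_d+t/\sqrt N$. As in \cite{cgp}, the equations on the old
sites are those of the old system in an effective field,
\beq
x'+(b_d-\beta J)m'=\kv(m')\ ,\qquad
\kv(m')=-\frac{t}{\sqrt N}\,m'+(\beta_j-\beta)Jm'+\beta_j\sum_ln_lJ_l\ .
\label{old}
\eeq
A stationary point of $F_{N+j}$ must also satisfy the equations on the new sites, and the condition
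$D=0$, where
\beq
D=|m'|^2+|n|^2-(N+j)(1-b'/\beta^2)\ .
\eeq
For $j=0$, a solution of (\ref{old}) is a solution of level $D$, and $dD/dt$ is the value of $A$ at
that solution.

Let $T=1+j+|t|$ and $|t|\le\epsilon_1\sqrt N$, with $\epsilon_1$ small. By (\ref{convex}), equation
(\ref{old}) is the stationarity condition of a function that is strongly convex on $\cal O$, and
whose gradient at $m$ has norm at most $CT$. So it has exactly one solution in $\cal O$. This
solution is smooth in $(t,n)$, and $|m'-m|\le CT$. Write $\delta=x'-x$ and $m'-m=s\delta+\cR$.
Subtract the equation for $m$ from (\ref{old}) and take the scalar product with $v$. Since
$(b_d-\beta J)v=m-\tilde v$, we get the exact relation
\beq
|m'|^2-|m|^2=2v\cdot\kv+2\tilde v\cdot\cR+|m'-m|^2\ .
\label{exact}
\eeq

The matrix $R=s^{-1}M^{-1}$ is bounded, and the linear approximation to $\delta$ is
\[
\delta^0=-\frac t{\sqrt N}\,\tilde v+\beta\sum_ln_lRJ_l=\alpha x+y^0\ ,\qquad
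\alpha=-\frac{t\Delta}{\theta\sqrt N}\ .
\]
Put $r_i=|\alpha|+|y_i^0|$. By (\ref{emp}), and because $RJ_l$ is Gaussian with covariance at most
$C/N$, we have with high probability $\|z\|_4\le CN^{1/4}$ and $\|r\|_4\le CTN^{-1/4}$. For scalars
$\delta=\alpha x+y$ with $|\alpha|\le1/4$, the remainder $\cR=\tanh(x+\delta)-m-s\delta$ obeys
\beq
(1+|x|)\,|\cR|\le C\big(\alpha^2+\min(y^2,|y|)\big)\ ,\qquad
(1+|x|)\,|\cR+ms\delta^2|\le C(|\alpha|+|y|)^3\ .
\label{scalar}
\eeq
For $|y|\le1$ this is Taylor's formula, since the derivatives of $\tanh$ decay exponentially. For
$|y|>1$, either $|y|\le|x|/4$ and $\tanh(x+\delta)-m$ is exponentially small in $|x|$, or
$1+|x|\le5|y|$.

By the first bound, $x+\delta^0$ solves (\ref{old}) up to a residual of norm at most
$C\|r\|_4^2+CT^2/\sqrt N\le CT^2/\sqrt N$. Strong convexity, and then (\ref{old}) itself, give
\beq
|m'-m-s\delta^0|\le CT^2/\sqrt N\ ,\qquad |\chi|\le CT^2/\sqrt N\ ,\qquad\hbox{where }\chi=\delta-\delta^0\ .
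\label{err}
\eeq
Use the second bound in (\ref{scalar}) if $|\chi_i|\le r_i$, and the first otherwise. With
(\ref{v}) this gives
\[
\big|\tilde v_i\cR_i+m_iv_i(\delta^0_i)^2\big|\le C(1+|z_i|)\big(r_i^3+r_i|\chi_i|+|\chi_i|^{3/2}\big)\ .
\]
By H\"older's inequality the sum over $i$ is at most
$CN^{1/4}(\|r\|_4^3+\|r\|_4|\chi|+|\chi|^{3/2})\le CT^3/\sqrt N$. Inserting this in (\ref{exact}),
we obtain
\beq
D=d+At+2\beta\sum_ln_l\,v\cdot J_l-j\Big(q+\frac{v\cdot g}N\Big)+|n|^2
-\frac{2t}{\sqrt N}\,v\cdot s\delta^0+\sum_i(s_i^2-2m_iv_i)(\delta_i^0)^2+{\cal E}\ ,
\label{D1}
\eeq
where $|{\cal E}|\le CT^3/\sqrt N$.

Consider the last three explicit terms, which are quadratic in $(t,n)$. The coefficient of $t^2$
tends to $-\kappa/2$, by (\ref{limits}). The coefficient of $tn_l$ is the scalar product of $J_l$
with an independent vector of bounded norm, so it tends to zero. The coefficient of $n_ln_{l'}$ is a
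Gaussian bilinear form with fluctuations of order $N^{-1/2}$, and it is centered unless $l=l'$. Now
$R$ and $s^{-1}Z$ are bounded and differ by rank two. So by (\ref{local}) the diagonal of $RR^T$ may
be replaced by $1/\Gamma$, and the coefficient of $n_l^2$ tends to
\[
1+\frac{\beta^2}{\Gamma}\Big(\av{s^2}-\frac{2m\cdot v}N\Big)\to1+\frac{(1-\Gamma)-1}{\Gamma}=0\ .
\]
With $\zeta_l^N=2\beta\Delta\,v\cdot J_l$, we are left with
\beq
D=d+At-\frac\kappa2t^2+\frac1\Delta\sum_{l\le j}(\zeta^N_ln_l-a)+o(1)\,T^2+{\cal E}\ ,
\label{D2}
\eeq
uniformly in $t$ and $n$. Given $(J,m)$, the pairs $(h^N_l,\zeta^N_l)$ are independent centered
Gaussians. By (\ref{limits}) their covariance tends to the one in (\ref{eta}).

For bounded $t$ the errors are also small in $C^1$. Indeed, then $\|s'-s\|_\infty=O(N^{-1/4})$, and
differentiating (\ref{old}) in $t$ or $n_l$ gives $|\partial\delta-\partial\delta^0|=O(N^{-1/4})$.
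The only term of (\ref{exact}) that needs more is
$\partial(\tilde v\cdot\cR)=\tilde v(s'-s)\cdot\partial\delta$. Here the entries of
$\tilde v(s'-s)+2mv\delta^0$ are at most $C(1+|z_i|)(r_i^2+|\chi_i|)$, so this vector has norm
$O(N^{-1/4})$, while $mv\delta^0$ has bounded norm.

In the same range of $t$ we can solve the new equations. By (\ref{err}), and since
$\beta^2\tr M^{-1}/N\to b$, the field on the new site $l$ is $h^N_l+bn_l+o(1)$, with an error that
is small in $C^1$. The second term cancels the Onsager term, so the equations read
$n_l=\tanh(h^N_l+o(1))$. This is a contraction, and its fixed point has derivative $o(1)$ in $t$.
Along the resulting curve,
\beq
D(t)=d+At-\frac\kappa2t^2+\frac1\Delta\sum_{l\le j}\big(\zeta_l^N\tanh h^N_l-a\big)+o(1)
\qquad\hbox{in $C^1$, for bounded $t$}\ .
\label{parabola}
\eeq
The Hessian of the enlarged system at frozen $b'$ is positive definite. Its old block is so by
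(\ref{convex}), and the Schur complement is $1/(1-n^2)+o(1)$. At a zero of $D$, the Hessian of
$F_{N+j}$ is a negative rank-one perturbation of this matrix, and its determinant has the sign of
$dD/dt$. An upward crossing is therefore a state, and a downward crossing is a saddle of index one.

It remains to find the law of $A$. Nothing above required $A$ to be bounded, because the term $At$
is exact. Take $j=0$ and $d>0$. By (\ref{parabola}), a typical solution of level $0$ with
$A^2>2\kappa d+\epsilon$ can be followed, in the direction of increasing $D$, until it reaches
level $d$. Likewise, a typical solution of level $d$ with $|A|>\epsilon$ can be followed downwards
to level $0$, where it arrives with $A^2>2\kappa d$. Along these arcs $M>0$ and $D$ is strictly
monotone. By the implicit function theorem each arc can be retraced from its end, so both maps are
injective. They move $\mu_x$ by $o(1)$. Hence, for $\phi\ge0$ as in (\ref{shift}) and up to errors
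$o(\cT_0(1))$,
\[
\cT_0\big(\phi\,{\bf 1}\{A^2>2\kappa d+\epsilon\}\big)\le\cT_d(\phi)\ ,\qquad
\cT_d\big(\phi\,{\bf 1}\{|A|>\epsilon\}\big)\le\cT_0\big(\phi\,{\bf 1}\{A^2>2\kappa d\}\big)\ .
\]
Let $N\to\infty$, then $\epsilon\to0$, and use (\ref{shift}). Under the normalized $\cT_0$, the
height $A^2/2\kappa$ exceeds $d$ with limiting probability $e^{-\Delta d}$, conditionally on $\mu$.
In other words,
\beq
\frac{\Delta A^2}{2\kappa}\Longrightarrow Y\ .
\label{Y}
\eeq
Passing to the other root of the parabola is also injective, and it turns $A$ into $-A+o(1)$. So the
states carry half of the mass of $\cT_0$, up to $o(1)$, and (\ref{Y}) and all our high-probability
statements hold under $\Prob_N$.

We can now prove (b). Choose $\epsilon_1$ so small that $C\epsilon_1<\kappa/8$ on $\cB$, for the
constant in $\cal E$, and choose $\epsilon_0<\min(\epsilon_2,\epsilon_1/3\beta^2)$. Any stationary
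point of $F_{N+j}$ within $\epsilon_0\sqrt N$ of $m$ has $m'\in{\cal O}$ and
$|t|\le\epsilon_1\sqrt N$. It is thus one of the solutions of (\ref{old}) that we have followed. By
(\ref{D2}), $D\le At-\kappa t^2/4$ plus a tight term. Since $A$ is tight, $D=0$ forces $t$, and with
it $|m'-m|$, to be tight. Then (\ref{parabola}) applies, with $d=0$. The maximum of the parabola
converges in law to $(Y+\Xi_j)/\Delta$, jointly for finitely many $j$, and this limit is almost
surely nonzero. When it is positive there are exactly two zeros, one crossing of each kind. When it
is negative there are none. This proves (b).

For (c), insert $\phi=\sqrt{2\kappa/\pi\Delta}\;|A|^{-1}{\bf 1}\{|A|>\epsilon\}$ in (\ref{kr}), for
$\mu_x$ near $\cB$. Since $\E Y^{-1/2}=\sqrt\pi$, by (\ref{Y}) the left side is asymptotic to
$2\Nb_N$, up to a relative error that vanishes with $\epsilon$. On the right the factor $|A|$
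cancels, and we use (\ref{det}), (\ref{inter}), (\ref{anti}) and (\ref{ratio}). Letting
$\epsilon\to0$, we obtain
\beq
\Nb_N\sim\frac{\beta^4}{\sqrt{\pi N}}\int dx\;\av{sm^2}\sqrt{\frac{\kappa}{\Delta\Gamma}}\;e^{N\Psi(\mu_x)}\ ,
\label{count}
\eeq
where the integral runs over any small fixed neighborhood of $\cB$. Append to $x$ a coordinate $y$
with $|y|\le y_0$. If $\mu_x$ tends to $\mu\in\cB$, then by (\ref{lin}) the exponent increases by
$\Sigma+\ln p(y)+o(1)$, while the prefactor changes by $o(1)$. By exchangeability and the bound on
the second moment, the region $|y|>y_0$ carries a fraction at most $C/y_0^2$ of the integral at size
$N+1$. Letting $y_0\to\infty$ proves (c), and the theorem.

Let us draw the consequences. Integrating over $Y$ in (\ref{main}), the limiting probability of being
present after $j$ spins have been added is
\beq
\pi_j=\E\min\big(1,e^{\Xi_j}\big)\ .
\label{pi}
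\eeq
Since $\eta$ takes both signs, $0<\pi_1<1$. The lifetime $L$, which is the first $j$ at which the
state is absent, has $\Prob(L>j)=\E\exp\min(0,\Xi_1,\dots,\Xi_j)$ in the limit. Spitzer's identity
for the extreme of a random walk \cite{spitzer}, valid for any independent and identically
distributed steps, says precisely that for $|u|<1$
\beq
\sum_{j\ge0}u^j\,\Prob(L>j)=\exp\sum_{j\ge1}\frac{\pi_j}{j}\,u^j\ .
\label{life}
\eeq
We have $\pi_j\le(\E e^{\alpha\eta})^j$ for $0\le\alpha\le1$, and $\E\eta<0$, so $\pi_j$ decays
exponentially. The limiting lifetime thus has an exponential tail and the finite mean
$\exp\sum_j\pi_j/j$. Relation (\ref{life}) contains no parameters. For example, it shows that a
state is killed by the first spin and restored by the second with probability
$(\pi_2-\pi_1^2)/2$. This is positive, since $\eta_1$ and $\eta_2$ can have opposite signs. In
between, the parabola lies below zero; this gives a precise meaning to the virtual states of
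\cite{cgp}.

We can also count births. Call $m$ a parent of a state of size $N+1$ if they are within
$\epsilon_0\sqrt N/3$ on the old sites. By (b) with $j=0$, all but a vanishing fraction of the
states have no other state of their own size within $\epsilon_0\sqrt N$. A parent has at most one
such isolated child, and a child has at most one isolated parent. So atypical states do not affect
the count, and by (c) the fraction of the states of size $N+1$ that have a parent is
$e^{-\Sigma}\pi_1$. Keeping track of the new magnetization, the Bray-Moore density splits into
survivors and newborn states,
\beq
e^\Sigma p(x)=\gamma_\sigma(x)\,\E\big[\min(1,e^\eta)\,|\,h=x\big]
+\gamma_\sigma(x)\,\E\big[(e^\eta-1)_+\,|\,h=x\big]\ .
\label{split}
\eeq
If $\cB$ has several points, both terms are averaged over $\mu$. The standard cavity method sets
$\eta=0$, and then (\ref{split}) reduces to the supersymmetric Gaussian obtained in \cite{cgp} from
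the hypothesis of stable states.

Finally we let $\beta\to\infty$, so that $q\to1$. Let $\Phi$ be the normal distribution function,
and let $\alpha_*=0.506\ldots$ maximize the strictly concave function
$\omega(\alpha)=\ln2\Phi(\alpha)-\alpha^2/2$. For $\mu\in\cB$ put $\alpha=\Delta/\beta$. From
$2\Delta\le\rho$ we get $\av{|x|}/\sigma\ge2\alpha\sqrt q$. The inequality
$\KL(\mu\|\gamma_\sigma)\ge\alpha\av{|x|}/\sigma-\ln\E e^{\alpha|\xi|}$ then gives
$\Sigma\le\omega(\alpha)+2\alpha^2(1-\sqrt q)$. Conversely, give $y=x/\beta$ a density proportional
to $e^{\alpha_*|y|-y^2/2}$ on $|y|>\epsilon$. Plefka's condition holds for large $\beta$, and
letting $\beta\to\infty$ and then $\epsilon\to0$ yields $\liminf\Sigma\ge\omega(\alpha_*)$. Hence
$\Delta/\beta\to\alpha_*$. Since $\KL(\mu\|\gamma_\sigma)<\alpha^2$, the ratio $\tau/\beta^2$ is
bounded, so that $\lambda=\Delta+O(1)$ and $a=\lambda+O(1)$. Now
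$\pi_1\le\E e^{\eta/2}\le2e^{\lambda/4-a/2}$. As $h$ and $\zeta$ are positively correlated Gaussians,
$\pi_1\ge\Prob(h>\sigma)\,\Prob(\zeta>a/\tanh\sigma)=e^{-\lambda/4+O(\ln\lambda)}$. We conclude
that, uniformly on $\cB$,
\beq
\lim_{\beta\to\infty}\frac{\ln\pi_1}{\beta}=-\frac{\alpha_*}{4}=-0.1265\ldots\ .
\eeq

To summarize, in the annealed ensemble of the SK model a single spin is a perturbation of exactly
the size needed to decide the fate of a state. The stable object is a curve of solutions with a free
Onsager coefficient, and a state exists when this curve reaches the self-consistent value. The
margin by which it does so performs a random walk, whose steps are built from the covariance
(\ref{eta}) of the Bray-Moore parameters. The walk drifts downwards, so states die. Its exponential
moment is $e^\Sigma>1$, so they are more than replaced. Cooling makes the turnover faster: at low
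temperature almost every state is newborn. We have not proved that the same fractions hold in a
typical sample, which would require control of correlations between states, nor that $\cB$ is a
single point.

\end{document}
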